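# The Price of a Noisy Verifier: Nearly Tight Exponents for Test-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Azarmehr, Behnezhad and Ghafari model test-time computation as search in a Markov chain with rewinding. They show that a verifier reporting each state's optimal hitting time suffices for optimal search. They also handle noise that is redrawn at every evaluation. A trained verifier, however, repeats its mistakes.

We determine the cost of such *persistent* errors up to about 1% in the exponent. Consider any verifier whose scores are independent across states and have monotone likelihood ratios. We assign it a *width* $W$, an integral of squared Bhattacharyya coefficients. On chains with optimal hitting time at most $T$, the minimax expected number of steps lies between $e^{0.364W}/\mathrm{poly}(T)$ and $e^{0.368W}\mathrm{poly}(T)$. Thus polynomial search is possible exactly when $W=O(\log T)$. Laplace noise of scale $\lambda\ll T$ has $W\approx5\lambda/2$, so persistence turns a quadratic dependence on $\lambda$ into an exponential one. For adversarial errors, the same algorithm attains the exact leading exponent $W/e$.

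## 1 Introduction

Search guided by a process verifier is a standard way to spend computation at inference time. A language model proposes continuations, the verifier scores them, and an algorithm decides which partial solution to extend.

Azarmehr, Behnezhad and Ghafari [1] study this process in the model of Markov chains with rewinding [2]. In each step, the algorithm picks a state it has already seen and samples a successor. Let $\mathsf{OPT}(x)$ be the least expected number of steps needed to reach the target from $x$. Their Caterpillar of Thoughts (CaT) algorithm attains this optimum by always extending the observed state of smallest $\mathsf{OPT}$.

They prove two results about inexact values. If every evaluation has fresh Laplace noise of scale $\lambda$, averaging gives cost $O(\lambda^2\,\mathsf{OPT}\log\mathsf{OPT})$ [1, Theorem 4.5]. If an adversary chooses $(1\pm\varepsilon)$-approximations, the cost can be exponential [1, Theorem 4.6].

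Averaging cannot remove the error of a trained verifier, which gives the same score whenever it sees the same state. CaT can then fail outright. On the deterministic path $x_0\to x_1\to z$, it never advances if $x_1$ happens to score worse than $x_0$. This leaves a basic question: *given a verifier whose errors persist, how many generations does the best search algorithm need?*

### 1.1 Our Contributions

**A Model of Persistent Errors:** A *verifier* is a family of distributions $(\mu_u)_{u\in[0,\infty]}$ with densities $f_u$. Each state $x$ receives a score $h(x)\sim\mu_{\mathsf{OPT}(x)}$, drawn once and independently of the other states.

The verifier is *monotone* if the family has monotone likelihood ratios, so that a lower score is always evidence of a lower hitting time. Examples include additive noise with any log-concave density, and yes/no verdicts whose acceptance probability decreases with $\mathsf{OPT}$.

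Let $\mathrm{Cost}(T)$ be the best worst-case expected number of steps over all finite chains with $\mathsf{OPT}(x_0)\le T$. Define the verifier's *width* $W$ by

$$
F(u,t)=\Big(\int\sqrt{f_uf_t}\Big)^2,\qquad W=\sup_{t\le T}\int_0^tF(u,t)\,du. \tag{1}
$$

The width measures how much progress can go unnoticed.

**The Cost of Every Monotone Verifier:** Let $\kappa=\frac{27}{64}\ln\frac{64}{27}=0.3640\ldots$. For comparison, $1/e=0.3678\ldots$.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for every monotone verifier and every integer $T\ge2$,*

$$
T^{-C}e^{(\kappa-\varepsilon)W}\le\mathrm{Cost}(T)\le T^{C}e^{(1/e+\varepsilon)W}.
$$

*In particular, $\mathrm{Cost}(T)$ is polynomial in $T$ if and only if $W=O(\log T)$.*

The chain is unknown to the algorithm. It may have cycles, unbounded degrees and arbitrarily small transition probabilities.

**Adversarial Errors:** Suppose instead that an adversary picks each score in $[\mathrm{lo}(\mathsf{OPT}(x)),\mathrm{hi}(\mathsf{OPT}(x))]$, where $\mathrm{lo}\le\mathrm{hi}$ are known nondecreasing functions. Set $F(u,t)=1$ if $\mathrm{hi}(u)\ge\mathrm{lo}(t)$, and $F(u,t)=0$ otherwise. Define $W$ as in (1).

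**Theorem 1.2.** *Under adversarial errors,*

$$
e^{W/e-O(1+\sqrt W)}\le\mathrm{Cost}(T)\le O(T^9)\,e^{W/e}.
$$

The construction of [1, Theorem 4.6] gives a lower bound of $e^{\Omega_\varepsilon(T)}$ for $(1\pm\varepsilon)$-approximations. Theorem 1.2 shows that the true coefficient of $T$ is $\frac{2\varepsilon}{e(1+\varepsilon)}$.

| Error in the score | Width $W$ |
|---|---|
| Additive Laplace, scale $\lambda$ | $5\lambda/2$ |
| Additive Gaussian, standard deviation $\lambda$ | $\sqrt\pi\,\lambda$ |
| Additive, uniform on $[-\lambda,\lambda]$ | $2\lambda/3$ |
| Additive, adversarial in $[-\lambda,\lambda]$ | $2\lambda$ |
| Adversarial factor $1\pm\varepsilon$ | $2\varepsilon T/(1+\varepsilon)$ |
| Uninformative scores | $T$ |

*Table 1. The additive rows are limits as $T/\lambda\to\infty$. With $s=(t-u)/\lambda$, the first three rows have $F=(1+s/2)^2e^{-s}$, $F=e^{-s^2/4}$ and $F=(1-s/2)_+^2$.*

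**Typical Cost:** An expectation can be dominated by rare, unlucky scores. For Laplace and Gaussian noise, the exponential cost remains when we ask only for a constant success probability. Its coefficient is then governed by the Kullback–Leibler divergence.

**Theorem 1.3.** *Fix $\delta\in(0,1)$. Consider additive Laplace or Gaussian noise of scale $\lambda$, where $\ln T=o(\lambda)$ and $\lambda=o(T)$. Let $B$ be the smallest number of steps within which some algorithm succeeds with probability at least $1-\delta$ on every chain with $\mathsf{OPT}(x_0)\le T$. Then*

$$
(\kappa-o(1))\,w_1\lambda\le\ln B\le(1/e+o(1))\,w_1\lambda,
$$

*where $w_1=e-1$ for Laplace noise and $w_1=\sqrt{\pi/2}$ for Gaussian noise.*

**The Algorithm:** All three upper bounds come from one procedure, the *betting walk*. It stores an archive $S$ of states and a single *trail*

$$
v=((y_0,i_0),\dots,(y_k,i_k)).
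$$

A trail is a path of the chain starting in $S$, with labels $0=i_0\le\dots\le i_k\le m$.

Phase $t$ tries to archive a state with $\mathsf{OPT}<t$. A label $i$ is a guess of how far below $t$ the trail has descended. It selects a *bet* $b_{t,i}$, a function of the score which is essentially a power of a likelihood ratio. The odds of extending the trail are

$$
\beta(v)=\begin{cases}0&\text{if }k=n+1,\\ 1&\text{if }k\le n\text{ and }y_k\in S\cup\{y_0,\dots,y_{k-1}\},\\ b_{t,i_k}(h(y_k))&\text{otherwise.}\end{cases}
$$

> **Algorithm 1: The Betting Walk**
>
> **Input:** $x_0$, $T$, bets $b_{t,i}$, and parameters $N,n,\gamma$.
>
> Set $S\gets\{x_0\}$. For $t=T,T-1,\dots,1$, start from the empty trail and repeat:
>
> 1. With probability $1/(N+1)$, add the states of the current trail $v$ to $S$ and end the phase.
> 2. Otherwise, if $v$ is empty, replace it by $((y_0,0))$ for a uniform $y_0\in S$.
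> 3. Otherwise, delete the last entry of $v$ with probability $1/(1+\beta(v))$. With the remaining probability, generate $y\sim P(y_k,\cdot)$ and append $(y,\min\{m,i_k+G\})$, where $\Pr[G=j]=(1-\gamma)\gamma^j$ for $j\ge0$.
>
> Halt as soon as the target is generated.

The constant $1/e$ has a short explanation. A move that lowers $\mathsf{OPT}$ by $g$ costs a factor $g$ in sampling, and the verifier's evidence refunds a factor $F$. Along a descending path, the products $gF$ sum to at most $W$. By the AM–GM inequality, $k$ moves therefore cost at most $(W/k)^k\le e^{W/e}$.

The main difficulty is that the archive is chosen using the same scores that later phases must rely on. Section 3.2 handles this dependence.

**What Remains Open:** We do not close the gap between $\kappa$ and $1/e$, which arises because our hard instances have integer branching factors. The polynomial factors are large and unoptimized, and the algorithm must know the verifier's error model. Appendix A discusses earlier work.

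## 2 Preliminaries

**The Formal Model:** A finite chain $(\Omega,P)$ has an initial state $x_0$ and a target $z\ne x_0$. In each step, the algorithm selects an observed state $x$ and generates $y\sim P(x,\cdot)$. It sees the name of $y$, its score $h(y)\in[-\infty,\infty]$, and whether $y=z$. It knows the verifier and an integer $T\ge\max\{2,\mathsf{OPT}(x_0)\}$. Expectations are over the scores, the transitions and the algorithm's coins.

The densities $f_u$ are taken with respect to a common measure. Monotonicity means that

$$
f_u(s)f_t(s')\ge f_u(s')f_t(s)\qquad\text{whenever }u<t\text{ and }s<s'.
$$

For $\alpha>0$ with $\alpha\ne1$, let

$$
F_\alpha(u,t)=\Big(\int f_u^\alpha f_t^{1-\alpha}\Big)^{1/(1-\alpha)}=e^{-D_\alpha(\mu_u\|\mu_t)},
$$

where $D_\alpha$ is the Rényi divergence. Define $W_\alpha$ from $F_\alpha$ as in (1). Thus $F=F_{1/2}$ and $W=W_{1/2}$.

**Known Results:** We use three facts. The first is [1, Corollary 3.5], rearranged.

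**Fact 2.1.** *If $x\ne z$ and $\mathsf{OPT}(x)<\infty$, then*

$$
\sum_yP(x,y)\,\big(\mathsf{OPT}(x)-\mathsf{OPT}(y)\big)_+=1. \tag{2}
$$

**Fact 2.2** ([12, Chapter 2]). *In a finite connected electrical network, let $R$ be the effective resistance between nodes $o$ and $\partial$.*

1. *The network's random walk from $o$ first enters $\partial$ through a given edge $\tau$ with probability equal to the unit current through $\tau$. This is at most $c(\tau)R$, where $c(\tau)$ is the conductance.*
2. *Every unit flow $\theta$ from $o$ to $\partial$ satisfies $R\le\sum_\tau\theta(\tau)^2/c(\tau)$.*

**Fact 2.3** (Harris [13]). *Let $A$ and $B$ be bounded functions of finitely many independent variables. If $A$ is nondecreasing and $B$ is nonincreasing in each variable, then $\mathbb E[AB]\le\mathbb E[A]\,\mathbb E[B]$.*

## 3 The Betting Walk

We begin by isolating the properties that the bets need.

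**Definition 3.1** (Betting System). Let the scores be independent, and let $\rho\in(0,1]$. For $1\le t\le T$ and $0\le i\le m$, let $b_{t,i}$ be a nonincreasing function bounded away from $0$ and $\infty$, with $b_{t,0}\equiv1$.

These bets form a *$(\rho,V)$-system* if, for every $t$, there are

- a nonincreasing map $\iota_t:[0,t+1)\to\{0,\dots,m\}$ that vanishes on $[t,t+1)$, and
- a nondecreasing map $\varphi_t:[0,t+1)\to(0,1]$ with $\int_0^{t+1}\varphi_t\le V$,

such that the following hold for every state $x$:

**(B1)** If $\mathsf{OPT}(x)\ge t$, then $\mathbb E[b_{t,i}(h(x))]\le1$ for every $i$.

**(B2)** If $u=\mathsf{OPT}(x)<t+1$, then $\mathbb E[b_{t,\iota_t(u)}(h(x))^{-\rho}]\le\varphi_t(u)^\rho$.

**Theorem 3.2.** *Take a $(\rho,V)$-system, $\gamma\in(0,\frac12]$ and $N\ge1$. Put $U=V/(1-\gamma)$ and $n=\lceil\max\{eU,\ln N\}\rceil$. For any fixed scores, Algorithm 1 generates at most $TN$ states in expectation. Its overall probability of missing the target is at most*

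$$
2T(n+2)\left(\frac{32\,T^2(n+2)^2\,\gamma^{-m}e^{U/e}}{N}\right)^{\rho}.
$$

Throughout this section, write $L_t=\{x:\mathsf{OPT}(x)<t\}$. Then $x_0\in L_{T+1}$ and $L_1=\{z\}$. A phase archives at most $n+1$ new states, so $|S|\le T(n+2)$.

### 3.1 A Single Phase

Fix $t$ and a deterministic archive $S$ that meets $L_{t+1}$ and is disjoint from $L_t$.

The trails form a finite tree whose root $o$ is the empty trail. We place conductances on this tree, writing $c(v)$ for the edge from $v$ to its parent. Each child of $o$ has $c(v)=1/|S|$. If $v'$ extends $v$ by $(y,i)$, set

$$
c(v')=c(v)\,\beta(v)\,P(y_k,y)\,\Pr[\min\{m,i_k+G\}=i].
$$

The total conductance at $v$ is $\pi(v)=c(v)(1+\beta(v))$, and $\pi(o)=1$.

Now merge all trails that have reached $z$ into a sink $\partial$. Join every other node $v$ to $\partial$ by an *exit edge* of conductance $\pi(v)/N$. The random walk on this network, stopped at $\partial$, is exactly phase $t$.

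Call a node *stalled* if it contains no state of $L_t$. In particular, $o$ is stalled. Let $C_S=\sum_{v\text{ stalled}}\pi(v)$, and let $R_S$ be the effective resistance between $o$ and $\partial$. Fact 2.2 gives

$$
\Pr[\text{the phase ends at a stalled node}\mid h]\le C_SR_S/N. \tag{3}
$$

We bound the two factors separately.

**Lemma 3.3.** *The quantity $C_S$ depends only on scores outside $S\cup L_t$ and is nonincreasing in each of them. Moreover, $\mathbb E[C_S]\le2(n+2)$.*

*Proof.* The first sentence follows from the definition of $\beta$.

Along a trail, each state contributes at most one bet. By independence and (B1), any product of the odds along a stalled trail has mean at most $1$. The remaining factors of $c(v)$ are probabilities. Hence, for each $k$, the sums of $\mathbb E[c(v)]$ and of $\mathbb E[c(v)\beta(v)]$ over stalled trails with $k+1$ entries are each at most $1$. The second sum vanishes when $k=n+1$. Including the root, the total is at most $1+(n+2)+(n+1)$. ∎

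**Lemma 3.4.** *There is a random variable $\bar R_S\ge R_S$, depending only on scores in $L_t$, such that*

$$
\mathbb E[\bar R_S^{\,\rho}]\le2(n+2)\big(16\,T^2(n+2)\gamma^{-m}e^{U/e}\big)^\rho.
$$

*Proof.* **A random path.** By (2),

$$
Q(x,y)=P(x,y)\,(\mathsf{OPT}(x)-\mathsf{OPT}(y))_+
$$

is a probability distribution in $y$ for every $x\ne z$ with $\mathsf{OPT}(x)<\infty$.

Fix $Y_0\in S\cap L_{t+1}$. Independently of the scores, draw $Y_1,\dots,Y_\ell$ from $Q$, stopping at $z$ or at $\ell=n+1$. Put $u_j=\mathsf{OPT}(Y_j)$ and $g_j=u_{j-1}-u_j>0$. Give $Y_j$ the label $\iota_t(u_j)$. The labels start at $0$ and never decrease, so we obtain trails $v_0,\dots,v_\ell$. If $Y_\ell\ne z$, append the exit edge at $v_\ell$. This defines a random path from $o$ to $\partial$. Let $q(\tau)$ be the probability that it uses the edge $\tau$.

Define

$$
X_k=\prod_{j=1}^k\frac{g_j}{(1-\gamma)\beta(v_j)}\quad(0\le k<\ell),\qquad X_k=0\quad(k\ge\ell),
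$$

and let $\Lambda=2(T+1)|S|\gamma^{-m}$.

Every nondecreasing sequence of $k$ labels is drawn with probability at least $(1-\gamma)^k\gamma^m$. So for $k\ge1$, the edge $\tau$ into $v_k$ satisfies

$$
\frac{q(\tau)}{c(\tau)}\le|S|\gamma^{-m}\frac{g_k}{1-\gamma}X_{k-1}\le\Lambda X_{k-1}.
$$

For the edge into $v_0$, this ratio is $|S|\le\Lambda X_0$. For the exit edge at $v_{n+1}$, it is at most $N\Lambda X_n$. Therefore

$$
\sum_{\tau\in\text{path}}\frac{q(\tau)}{c(\tau)}\le\Xi:=\Lambda\Big(2\sum_{k=0}^nX_k+NX_n\Big). \tag{4}
$$

States of the path outside $L_t$ have label $0$. Thus $\Xi$ depends only on the path and on scores in $L_t$.

**The moment bound.** The states $Y_j$ are distinct, because the $u_j$ strictly decrease. Those in $L_t$ are not archived. For $1\le k<\ell$, independence and (B2) give

$$
\mathbb E[X_k^\rho\mid\text{path}]^{1/\rho}\le\prod_{j=1}^k\frac{g_j\varphi_t(u_j)}{1-\gamma}.
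$$

Since $\varphi_t$ is nondecreasing, $g_j\varphi_t(u_j)\le\int_{u_j}^{u_{j-1}}\varphi_t$. The $k$ factors therefore sum to at most $U$. By the AM–GM inequality, their product is at most $(U/k)^k\le e^{U/e}$. For $k=n$, it is at most $e^{-n}\le1/N$. Subadditivity of $x\mapsto x^\rho$ yields

$$
\mathbb E[\Xi^\rho]\le(n+2)(2\Lambda e^{U/e})^\rho. \tag{5}
$$

**The flow.** Fix the scores and put $\xi=(2\,\mathbb E[\Xi^\rho\mid h])^{1/\rho}$. By Markov's inequality, the path satisfies $\Xi\le\xi$ with probability at least $\frac12$. Let $\theta(\tau)$ be the probability of using $\tau$ conditioned on this event. Then $\theta$ is a unit flow with $\theta\le2q$. By Fact 2.2 and (4),

$$
R_S\le2\sum_\tau\theta(\tau)\frac{q(\tau)}{c(\tau)}\le2\xi.
$$

Take $\bar R_S=2\xi$. The claim follows from (5) and $\Lambda\le4T^2(n+2)\gamma^{-m}$. ∎

### 3.2 Reusing the Same Scores

In an actual run, the archive depends on the scores. Earlier phases may even have read scores in $L_t$ without archiving those states. We handle this by bounding the probability of each history by a monotone function that ignores the scores in $L_t$.

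Fix $t$. A *history* $H$ lists the nodes at which phases $T,\dots,t+1$ ended, without the target having been generated. It determines the archive $S(H)$ at the start of phase $t$. Let $p_H(h)$ be its probability given the scores.

**Lemma 3.5.** *For the histories with $S(H)\cap L_t=\varnothing$, there are functions $\tilde p_H(h)\ge p_H(h)$ such that:*

1. *$\sum_H\tilde p_H(h)\le1$;*
2. *$\tilde p_H$ does not depend on scores in $L_t$;*
3. *$\tilde p_H$ is nondecreasing in every score outside $S(H)$.*

*Proof.* We may assume $x_0\notin L_t$, as otherwise there are no such histories. For the analysis, modify the earlier phases by cancelling every attempt to append a state of $L_t$. The walk stays where it is after such an attempt. Let $\tilde p_H$ be the probability of $H$ in this modified process. Properties 1 and 2 are immediate.

Consider one earlier phase, with its initial archive fixed by $H$. For a nonempty trail $v$, let $r(v)$ be the probability that the walk from $v$ reaches the parent of $v$ before the phase ends. In the original process, $r(v)=0$ if $v$ ends at $z$. Otherwise, conditioning on the first move gives

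$$
r(v)=\frac{\zeta}{1+\beta(v)(1-\zeta\bar r(v))},\qquad\zeta=\frac N{N+1}, \tag{6}
$$

where $\bar r(v)$ is the mean of $r$ over a random one-step extension of $v$. The right side is nonincreasing in $\beta(v)$ and nondecreasing in $\bar r(v)$.

The modification amounts to setting $r=1$ on trails whose last state is in $L_t$. Induction from the leaves shows two things for trails avoiding $L_t$. First, the modification can only increase $r$. Second, the modified $r$ is nondecreasing in every score, because the odds are nonincreasing in the scores.

Let $v^*$ be the node at which $H$ says this phase ends. The probability of ending at $v^*$ is a sum over trajectories on the path from $o$ to $v^*$. Each excursion into a child $v$ off this path contributes a factor $r(v)$. All other factors involve only the odds at prefixes of $v^*$. These factors depend only on scores in $S(H)$ and are unchanged by the modification.

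Hence the modification can only increase the probability of ending at $v^*$, and the modified probability is nondecreasing in scores outside $S(H)$. Multiplying over the earlier phases proves $\tilde p_H\ge p_H$ and property 3. ∎

*Proof of Theorem 3.2.* Each phase makes at most $N$ moves in expectation, and each move generates at most one state. This proves the cost bound.

Call phase $t$ *bad* if its initial archive meets $L_{t+1}$ and avoids $L_t$, and the phase ends at a stalled node. Since $x_0\in L_{T+1}$ and $L_1=\{z\}$, a run that misses the target has a bad phase.

Use (3) and $\min\{1,x\}\le x^\rho$. Summing over histories whose archive meets $L_{t+1}$ and avoids $L_t$,

$$
\Pr[\text{phase }t\text{ is bad}]\le N^{-\rho}\sum_H\mathbb E\big[\tilde p_H\,C_{S(H)}^{\rho}\,\bar R_{S(H)}^{\,\rho}\big].
$$

For fixed $H$, the last factor depends only on scores in $L_t$. The first two depend only on scores outside $L_t$. The expectation therefore splits into a product.

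Next, condition on the scores in $S(H)$, which do not affect $C_{S(H)}$. In the remaining scores, $\tilde p_H$ is nondecreasing and $C_{S(H)}$ is nonincreasing. Fact 2.3, Jensen's inequality and Lemma 3.3 give

$$
\mathbb E[\tilde p_HC_{S(H)}^\rho]\le\mathbb E[\tilde p_H]\,(2(n+2))^\rho.
$$

Apply Lemma 3.4, use $\sum_H\mathbb E[\tilde p_H]\le1$, and sum over the $T$ phases. ∎

### 3.3 The Upper Bounds

**Corollary 3.6.** *Given a $(1,V)$-system with $V\le T+1$ and any $\gamma\in(0,\frac12]$, the target can be reached in an expected*

$$
O\big(T^8\gamma^{-m}e^{V/((1-\gamma)e)}\big)
$$

*steps.*

*Proof.* The bets $b_{t,0}\equiv1$ alone form a $(1,T+1)$-system with $m=0$. Run Algorithm 1 with this system, $\gamma=\frac12$ and $N=2^J$. If $J=cT$ for a large enough absolute integer $c$, Theorem 3.2 shows that this *fallback run* succeeds with probability at least $\frac12$. It ignores the scores, so this holds for every choice of scores.

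Now run Algorithm 1 with the given system and $N=2^0,2^1,\dots,2^J$, each time with fresh coins and a fresh archive. If all these runs fail, repeat the fallback run until it succeeds.

Let $\delta_j$ be the unconditional failure probability of the run with $N=2^j$. The cost bound in Theorem 3.2 holds for any fixed scores, so the total expected cost is at most

$$
T+2T\sum_{j=0}^J2^j\delta_j.
$$

Every run has $n=O(T)$. Hence $2^j\delta_j=O(T^6\gamma^{-m}e^{U/e})$, and the claim follows. ∎

The next lemma supplies the bets for a monotone verifier. Its proof is deferred to Appendix B.

**Lemma 3.7.** *Take a monotone verifier, $\rho\in(0,1]$, $\alpha=1/(1+\rho)$ and $\varepsilon\in(0,\frac12]$. Then $F_\alpha(\cdot,t)$ is nondecreasing on $[0,t]$. Moreover, there are bets that form a $(\rho,V)$-system on every chain, with*

$$
m=\lceil\ln T/\ln(1+\varepsilon)\rceil,\qquad V=\min\{T+1,\ (1+\varepsilon)W_\alpha+4\}.
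$$

*Proof of the upper bound in Theorem 1.1.* Apply Lemma 3.7 with $\rho=1$ and Corollary 3.6 with $\gamma=\varepsilon$. Then $\gamma^{-m}=T^{O_\varepsilon(1)}$, and the exponent is at most $\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac We+O(1)$. Rescale $\varepsilon$. ∎

*Proof of the upper bound in Theorem 1.2.* Fixed scores are trivially independent. Take $m=1$. Let $b_{t,1}(s)=T$ for $s<\mathrm{lo}(t)$, and $b_{t,1}(s)=1$ otherwise. A state with $\mathsf{OPT}\ge t$ has score at least $\mathrm{lo}(t)$, so (B1) holds.

Set $(\iota_t(u),\varphi_t(u))=(1,1/T)$ if $\mathrm{hi}(u)<\mathrm{lo}(t)$, and $(0,1)$ otherwise. Then (B2) holds, and we may take $V=\min\{T+1,W+2\}$. Apply Corollary 3.6 with $\gamma=1/(T+2)$, for which $V/(1-\gamma)\le V+1$. ∎

## 4 Lower Bounds

Our hard chain is a combination lock with a reset transition. The reset gives all wrong states the same finite hitting time, so the verifier cannot dismiss them as dead ends.

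**Definition 4.1** (Lock). Take $t\le T$, $p\in(0,1)$ and integers $K_j\ge k_j\ge1$ for $1\le j\le d$. Define

$$
u_0=t-\frac1p,\qquad u_j=u_{j-1}-\frac{K_j}{(1-p)k_j},
$$

and assume $u_d\ge1$.

The states are $z$ and the words in $[K_1]\times\dots\times[K_j]$ for $0\le j\le d$. The initial state is the empty word. The *secret* consists of sets $A_j\subseteq[K_j]$ of size $k_j$. A word is *good* if each of its letters lies in the corresponding set, and *full* if it has length $d$. The transitions are as follows.

- A word that is not full moves to the empty word with probability $p$. Otherwise, it appends a uniform letter.
- A good full word moves to $z$ with probability $1/u_d$. Otherwise, it stays put.
- Any other full word moves to the empty word with probability $p$. Otherwise, it stays put.

**Lemma 4.2.** *In a lock, good words of length $j$ have $\mathsf{OPT}=u_j$, and all other words have $\mathsf{OPT}=t$.*

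The proof is deferred to Appendix B. In particular, $\mathsf{OPT}(x_0)\le T$.

**A Guessing Game:** Choose the secret uniformly, and show the algorithm the scores of all words in advance. Until a good full word is generated, the transitions do not depend on the secret.

Fix the algorithm's coins and the randomness used for transitions. Simulate the algorithm as if no full word were good, and rank the full words by their first appearance. Put words that never appear last. This ranking is a function of the scores alone, and the true cost is at least the rank of the first good word. It suffices to bound this rank from below on average, since some fixed secret is then at least as hard.

### 4.1 A Lower Bound for Random Noise

Here all $k_j=1$, so the secret is one of $M=\prod_jK_j$ full words. The following lemma chooses the branching factors.

**Lemma 4.3.** *Let $\varepsilon\in(0,\frac12]$ and $1+1/\varepsilon\le t\le T$. Let $\Phi:[0,t]\to[0,1]$ be nondecreasing. There is a lock with $p=\varepsilon$ and all $k_j=1$ such that*

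$$
\sum_{j=1}^d\ln\big(K_j\Phi(u_j)\big)\ge\kappa(1-2\varepsilon)\int_0^t\Phi-O(\varepsilon^{-1}\ln T).
$$

*Proof.* For $\phi\in(0,1]$, let $K(\phi)$ be the smallest integer with $K(\phi)\phi\ge64/27$. Then $K(\phi)\ge3$. If $K(\phi)=3$, the product is at most $3$. Otherwise, minimality bounds it by $\frac43\cdot\frac{64}{27}$. In both cases, $K(\phi)\phi\in[64/27,\,256/81]$. The function $(\ln y)/y$ is unimodal and equals $\kappa$ at both endpoints, so

$$
\kappa K(\phi)\phi\le\ln(K(\phi)\phi)\le2. \tag{7}
$$

Let $\phi_i=(1+\varepsilon)^{-i}$ and $m=\lceil\ln T/\ln(1+\varepsilon)\rceil$. For $1\le i\le m$, let $\ell_i$ be the length of the interval

$$
\{u\in[1,u_0]:\phi_i<\Phi(u)\le\phi_{i-1}\}.
$$

For $i=1,\dots,m$ in order, give the lock $d_i$ levels with branching factor $K(\phi_i)$. Here $d_i$ is the largest integer strictly below $(1-\varepsilon)\ell_i/K(\phi_i)$, or $0$ if $\ell_i=0$.

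A level $j$ in the $i$-th group has $u_j>u_0-\ell_1-\dots-\ell_i$. Hence $u_j\ge1$ and $\Phi(u_j)>\phi_i$. By (7),

$$
\sum_j\ln(K_j\Phi(u_j))\ge\sum_id_i\ln(K(\phi_i)\phi_i)\ge\kappa(1-\varepsilon)\sum_i\ell_i\phi_i-2m.
$$

The intervals omit only $[0,1)$, $(u_0,t]$ and points where $\Phi\le1/T$. Thus

$$
(1+\varepsilon)\sum_i\ell_i\phi_i\ge\int_0^t\Phi-2-1/\varepsilon,
$$

and the claim follows. ∎

*Proof of the lower bound in Theorem 1.1.* Choose $t\le T$ with $\int_0^tF(u,t)\,du\ge W-1$. Apply Lemma 4.3 to $\Phi=F(\cdot,t)$, which is nondecreasing by Lemma 3.7. If $t<1+1/\varepsilon$ or $d=0$, the desired bound already follows from $\mathrm{Cost}(T)\ge1$.

Let $\psi_a$ be the joint density of the words' scores under secret $a$. Let $\psi$ be the product density that uses $\mu_{u_0}$ at the empty word and $\mu_t$ at every other word. By Lemma 4.2,

$$
\int\sqrt{\psi_a\psi}=\prod_{j=1}^d\sqrt{F(u_j,t)}.
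$$

We follow Arıkan's guessing argument [11]. Every ranking satisfies

$$
\sum_a\frac1{\mathrm{rank}(a)}\le1+\ln M\le1+T.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E[\mathrm{rank}]=\frac1M\int\sum_a\mathrm{rank}(a)\,\psi_a
&\ge\frac1{M(1+T)}\int\Big(\sum_a\sqrt{\psi_a}\Big)^2\\
&\ge\frac1{M(1+T)}\Big(\sum_a\int\sqrt{\psi_a\psi}\Big)^2\\
&=\frac1{1+T}\prod_{j=1}^dK_jF(u_j,t).
\end{aligned}
$$

By Lemma 4.3, this is at least $T^{-O(1/\varepsilon)}e^{(\kappa-\varepsilon)W}$. ∎

### 4.2 A Lower Bound for Adversarial Noise

*Proof of the lower bound in Theorem 1.2.* We may assume that $W$ exceeds a large constant. Choose $t\le T$ with $w:=\int_0^tF(u,t)\,du\ge W-1$. Then $\mathrm{hi}(u)\ge\mathrm{lo}(t)$ for all $u\in(t-w,t]$.

Let $p=W^{-1/2}$. At every level, use the same integers $K,k$ with $K/k\in[e,e+p]$. Take

$$
d=\Big\lfloor\frac{(1-p)(w-1/p-1)}{e+p}\Big\rfloor=\frac We-O(\sqrt W).
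$$

Then $u_d\ge t-w+1\ge1$. By Lemma 4.2, the adversary may give every word the score $\mathrm{lo}(t)$.

The ranking is now independent of the secret. Each full word is good with probability $(k/K)^d\le e^{-d}$. So with probability at least $\frac12$, the first good word has rank greater than $e^d/2$. The expected cost is at least $e^d/4$. ∎

Theorem 1.3 uses the same algorithm and the same lock. Its proof is in Appendix B.

## Appendix A: Comparison to Related Work

**Rewinding:** The model is from [1, 2]. The benchmark $\mathsf{OPT}$ and identity (2) are from [1], which is the closest earlier work. That paper gives no upper bound for persistent errors, whether random or adversarial.

**Imperfect Verifiers:** Stochastic backtracking on a tree of partial solutions comes from Sinclair and Jerrum [4]. Rohatgi et al. [3] brought it to language models, and Golowich et al. [5] analyze particle methods in the same setting. In [3, 5], the verifier estimates the base model's expected reward. The guarantees concern sampling from a tilted distribution and depend on the horizon and on coverage.

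Algorithm 1 borrows the form of the walk in [3, 4]. Its odds, however, accumulate statistical evidence along the trail, and its cost is measured against the optimal rewinding algorithm.

**Heuristic Search:** Exponential dependence on heuristic error is a classical theme. Pohl [6] studies bounded errors, and Dinh et al. [9] study multiplicative errors for A\*. Huyn, Dechter and Pearl [7, 8] analyze A\* on uniform trees with independent errors, where logarithmic precision already appears as the condition for polynomial cost. These results concern particular algorithms, while ours are minimax over all algorithms and all finite chains. Boczkowski et al. [10] prove noise thresholds for a different persistent model, in which the nodes of a tree carry possibly faulty pointers to the target.

**Sequential Decoding:** Backtracking according to an accumulated likelihood ratio is the idea of sequential decoding [14]. The squared Bhattacharyya coefficient enters our bounds for the same reason that it enters the cutoff rate of a channel [11]. Constructing flows from random paths is also standard [12].

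The ingredients specific to our problem are the path distribution $Q$ with its AM–GM bound, and Lemma 3.5, which permits restarts from states selected using the same scores.

## Appendix B: Omitted Proofs

**Lemma 3.7 (restated).** *For a monotone verifier and $\alpha=1/(1+\rho)$, the function $F_\alpha(\cdot,t)$ is nondecreasing on $[0,t]$. There is a $(\rho,V)$-system with $m=\lceil\ln T/\ln(1+\varepsilon)\rceil$ and $V=\min\{T+1,(1+\varepsilon)W_\alpha+4\}$.*

*Proof.* Write $\mathbb E_u$ for expectation under $\mu_u$. Monotone likelihood ratios imply stochastic order: $\mathbb E_u[g]$ is nondecreasing in $u$ for every bounded nondecreasing $g$.

We first show that, for $u<t$,

$$
F_\alpha(u,t)=\inf_b\,\mathbb E_u[b^{-\rho}]^{1/\rho}. \tag{8}
$$

The infimum is over nonincreasing $b$, bounded away from $0$ and $\infty$, with $\mathbb E_t[b]=1$.

Let $A=\int f_u^\alpha f_t^{1-\alpha}$. Since $\alpha\rho=1-\alpha$, Hölder's inequality gives

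$$
A=\int(f_ub^{-\rho})^\alpha(f_tb)^{1-\alpha}\le\mathbb E_u[b^{-\rho}]^\alpha.
$$

This proves "$\le$" in (8).

For the converse, the ratio $Z=f_u/f_t\in[0,\infty]$ is nonincreasing on $\{f_u+f_t>0\}$. Extend it monotonically to all scores, and let $Z_K$ be $Z$ clipped to $[1/K,K]$. By dominated convergence, both $\mathbb E_t[Z_K^\alpha]$ and $\mathbb E_u[Z_K^{\alpha-1}]$ tend to $A$ as $K\to\infty$. For $b=Z_K^\alpha/\mathbb E_t[Z_K^\alpha]$, we obtain

$$
\mathbb E_u[b^{-\rho}]^{1/\rho}\to A^{1+1/\rho}=F_\alpha(u,t).
$$

This proves (8). Since $b^{-\rho}$ is nondecreasing, (8) and stochastic order show that $F_\alpha(\cdot,t)$ is nondecreasing.

Now fix an integer $t\in[1,T]$. For $1\le i\le m$, let $j_i$ be the largest integer in $[0,t]$ with $F_\alpha(j_i,t)<(1+\varepsilon)^{-i}$. If there is none, put $b_{t,i}\equiv1$. Otherwise $j_i<t$, and (8) supplies a bet with

$$
\mathbb E_t[b_{t,i}]=1,\qquad\mathbb E_{j_i}[b_{t,i}^{-\rho}]^{1/\rho}\le(1+\varepsilon)^{-i}.
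$$

Let $\iota_t(u)$ be the largest $i$ with $u\le j_i$, or $0$ if there is none. Let $\varphi_t=(1+\varepsilon)^{-\iota_t}$. Stochastic order gives (B1) and (B2).

For $u\le t$, the maximality of $\iota_t(u)$ gives

$$
\varphi_t(u)\le(1+\varepsilon)F_\alpha(\lceil u\rceil,t)+1/T.
$$

By monotonicity, $\sum_{j=1}^tF_\alpha(j,t)\le W_\alpha+1$. Hence

$$
\int_0^{t+1}\varphi_t\le(1+\varepsilon)(W_\alpha+1)+2\le(1+\varepsilon)W_\alpha+4.
$$

The integral is also at most $T+1$, because $\varphi_t\le1$. ∎

**Lemma 4.2 (restated).** *In a lock, good words of length $j$ have $\mathsf{OPT}=u_j$, and all other words have $\mathsf{OPT}=t$.*

*Proof.* The claimed values, together with value $0$ at $z$, satisfy (2). Indeed, its left side equals

- $(1-p)\frac{k_j}{K_j}(u_{j-1}-u_j)=1$ at a good word of length $j-1<d$;
- $u_d/u_d=1$ at a good full word;
- $p(t-u_0)=1$ at any other word.

The target is reachable from every word, so $\mathsf{OPT}$ is finite and also satisfies (2). It remains to show that (2) has at most one finite solution vanishing at $z$.

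Suppose that $\Phi$ and $\Psi$ are such solutions and $\max(\Phi-\Psi)>0$. Among the maximizers, choose $x$ with the smallest $\Phi(x)$. Then $x\ne z$, and $\Phi(x)-\Phi(y)\ge\Psi(x)-\Psi(y)$ for all $y$. Both sums in (2) equal $1$, so the positive parts agree whenever $P(x,y)>0$. For some such $y$ they are positive. This $y$ is another maximizer with $\Phi(y)<\Phi(x)$, a contradiction. Hence $\Phi\le\Psi$, and symmetry gives equality. ∎

**Theorem 1.3 (restated).** *For Laplace or Gaussian noise with $\ln T=o(\lambda)$ and $\lambda=o(T)$, and for fixed $\delta\in(0,1)$,*

$$
(\kappa-o(1))w_1\lambda\le\ln B\le(1/e+o(1))w_1\lambda.
$$

*Proof.* We have $F_\alpha(u,t)=e^{-D_\alpha(s)}$ with $s=(t-u)/\lambda$. Direct integration gives $D_\alpha(s)=\alpha s^2/2$ for Gaussian noise. For Laplace noise and $\alpha\notin\{\frac12,1\}$, it gives

$$
D_\alpha(s)=\frac1{\alpha-1}\ln\frac{\alpha e^{(\alpha-1)s}+(\alpha-1)e^{-\alpha s}}{2\alpha-1}.
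$$

For $\alpha>1$, both expressions are nondecreasing in $s\ge0$. As $\alpha\to1$, they tend to $s^2/2$ and $s+e^{-s}-1$, respectively.

Put $w_\alpha=\int_0^\infty e^{-D_\alpha(s)}ds$. Rényi divergence is nondecreasing in $\alpha$, and $e^{-D_{1/2}}$ is integrable. By dominated convergence, $w_\alpha\to w_1$ as $\alpha\to1$, since

$$
\int_0^\infty e^{-s^2/2}ds=\sqrt{\pi/2},\qquad\int_0^\infty e^{1-s-e^{-s}}ds=e-1.
$$

*Upper bound.* Fix $\alpha\in(\frac12,1)$ and $\varepsilon\in(0,\frac12)$. Use the bets of Lemma 3.7 with $\rho=1/\alpha-1$, and take $\gamma=\varepsilon$. Let $N=T^ce^{U/e}$ for a large constant $c=c(\alpha,\varepsilon,\delta)$. For large $T$, Theorem 3.2 bounds the failure probability by $\delta/2$. By Markov's inequality, the run exceeds $2TN/\delta$ steps with probability at most $\delta/2$. Since $W_\alpha\le w_\alpha\lambda$,

$$
\ln B\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{w_\alpha\lambda}e+o(\lambda).
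$$

*Lower bound.* Fix $\alpha>1$ and $\varepsilon\in(0,\frac12)$. Apply Lemma 4.3 with $t=T$ and $\Phi=F_\alpha(\cdot,T)$. Since $T/\lambda\to\infty$, the product $\Pi=\prod_jK_jF_\alpha(u_j,T)$ satisfies

$$
\ln\Pi\ge\kappa(1-2\varepsilon)w_\alpha\lambda-o(\lambda).
$$

With $\psi_a$ and $\psi$ as in Section 4.1, Hölder's inequality gives

$$
\begin{aligned}
\Pr[\mathrm{rank}\le B]
&\le\Big(\frac1M\sum_a\int\mathbf 1[\mathrm{rank}(a)\le B]\,\psi\Big)^{1-1/\alpha}\Big(\frac1M\sum_a\int\psi_a^\alpha\psi^{1-\alpha}\Big)^{1/\alpha}\\
&\le(B/\Pi)^{1-1/\alpha}.
\end{aligned}
$$

Success with probability $1-\delta$ therefore requires $B\ge(1-\delta)^{\alpha/(\alpha-1)}\Pi$.

In both bounds, take $T\to\infty$ first, and then let $\alpha\to1$ and $\varepsilon\to0$. ∎
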